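\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}

\title{Permanent Stealthy Attacks on Perception-Based Control with an
Uncertain Camera Model:\\ A Fisher Information Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study sensor attacks on perception-based control when the attacker knows the
camera model only up to a finite-dimensional parameter. The parameter may range
over an arbitrarily small ball and is known to the detector. Frames are noisy,
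and both their laws and the attack-free predictive laws depend smoothly on the
parameter. The plant and the controller may be nonlinear. The attacker sees the
true states and inputs and may keep learning forever.

In this setting we give a criterion for remaining stealthy for all time against
every detector: the real frames must carry at least as much Fisher information
per step as attack-free data do. This matrix inequality is necessary for every
causal attack. It is also sufficient, including the case of equality, for
reproducing a stealthy attack designed with knowledge of the parameter. For
sufficiency we assume identifiability, a late launch, polynomial convergence of
time averages, and that the forged frames carry the attack-free information
rate. It follows that a camera that loses sight of an uncertain landmark rules
out stealthy divergence, even for unstable plants and without watermarking. For
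a Gaussian model we also find the sharp logarithmic rate at which an information
deficit produces Kullback--Leibler divergence. The security guarantees concern
long-run behavior and do not exclude short excursions.
\end{abstract}

\section{Introduction}

Cameras and learned perception modules now close the loop in many vehicles and
robots~\cite{dean}. An adversary who takes over such a sensor has a harder job
than one who takes over an encoder. To conceal where the plant is, it must
produce images of a scene as seen from a place where the plant is not.

Khazraei, Pfister and Pajic~\cite{kpp} gave a model for these attacks, in which
frames come from a generative map $G$. The attacker delivers $G(x_t-s_t)$ in
place of $G(x_t)$ and lets the offset $s_t$ grow along the unstable dynamics. An
attack is called $\epsilon$-stealthy if no anomaly detector (AD), at any time,
beats guessing by more than $\epsilon$. Their model treats $G$ as unknown, and
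they point out that their theorems establish the existence of the required
frames without showing how to compute them.

A real attacker must therefore learn $G$ from the frames it intercepts. One might
expect this to cause only a delay, since its error tends to zero. However, a
squared estimation error of order $1/t$ is not summable, so rendering from the
current estimate gives no guarantee over an infinite horizon. The attack also
moves the camera, and thereby changes what can still be learned.

We determine when a permanent attack survives these effects. Let the law of a
frame depend smoothly on a parameter $\theta$ that the AD knows and the attacker
does not. Let $J_0$ be the Fisher information about $\theta$ per step in
attack-free data, and let $J_1$ be the information per step in the real frames
during the attack. Under the assumptions of Section~\ref{sec:model}, the attack
can be carried out stealthily forever if and only if
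\begin{equation}\label{eq:crit}
J_1\succeq J_0 .
\end{equation}
If \eqref{eq:crit} fails in a single direction, some AD distinguishes the attack
with error probabilities tending to zero, however small the initial uncertainty.
If it holds, the attacker needs no way of editing an individual real frame into
a forged one. It suffices to pass one Gaussian vector from each block of real
frames to the next block of forged frames.

\subsection{Related Work}

Stealthy attacks with a known model have been analyzed for linear
plants~\cite{mo,bai}, for perception-based control~\cite{kpp}, and for general
nonlinear plants~\cite{kp}. In \cite{mo,kpp,kp}, vulnerability comes from
open-loop instability. Dynamic watermarking defends the loop by adding a private
signal to the input~\cite{sk}, and has recently been applied to vision-based
controllers~\cite{vision}. We add nothing to the input, and our attacker may
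read it.

The closest work in control concerns learning-based attacks, where the unknown
is the plant dynamics. Khojasteh et al.~\cite{khoj} bound deception
probabilities. Rangi et al.~\cite{rangi} obtain tight deception times for linear
plants when the attacker simulates the plant from its current estimate. Ziemann
and Sandberg~\cite{zs} use Fisher information to design controllers that slow an
adversary's learning. Our unknown lies in the sensor. Our necessary condition
covers all causal forging strategies, and our matching attack has a small total
error over an infinite horizon.

In statistics, the ordering of regular experiments by Fisher information at one
large sample size is part of Le Cam's theory~\cite{lecam}. Sample
amplification~\cite{amp1,amp2} shows that producing convincing data can be easier
than learning their law. Those results map one batch to another. Here the output
must be produced online, inside a feedback loop that determines both what is
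observed and what must be forged next. Our proofs use three established ideas:
Bahadur's testing argument for superefficiency~\cite{bahadur}, Gaussian coupling
through martingale embeddings~\cite{emz}, and the van Trees integration by
parts~\cite{gl}.

\subsection{Paper Contribution and Organization}

Theorem~\ref{thm:nec} is a necessary condition for all causal attacks.
Theorem~\ref{thm:main} gives the matching construction and the exact criterion.
Theorem~\ref{thm:rate} finds the cost of violating the criterion in a Gaussian
model. Section~\ref{sec:prelim} collects preliminaries, and
Section~\ref{sec:model} gives the model. Section~\ref{sec:main} states the
results, and Section~\ref{sec:cases} applies them. The longer proofs are in the
appendices.

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm,
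$\|\cdot\|_2$ for the $L^2$ norm, and $\succeq$ for the semidefinite order. The
Hellinger distance is defined by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that
total variation satisfies $TV\le H$. The parameter set $\Theta\subset\R^d$ is a
closed ball of positive radius. All spaces are standard Borel and all kernels
are jointly measurable. Unless stated otherwise, constants $C$ depend only on
$d$ and on the constant $K$ below.

\subsection*{Properties of Regular Families}

\begin{definition}
A family $(q_\theta)_{\theta\in\Theta}$ of positive densities with respect to a
common measure is \emph{regular} if it is $C^2$ in $\theta$ and, for all
$\theta,\theta'\in\Theta$,
\[
\E_\theta|\nabla q_\theta/q_\theta|^4\le K,\qquad
\E_\theta\|\nabla^2 q_{\theta'}/q_\theta\|^2\le K .
\]
Its \emph{score} is $\sigma=\nabla q_\theta/q_\theta$ and its \emph{information}
is $J_\theta=\E_\theta\sigma\sigma^\top$. A \emph{regular stream} is a sequence
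$c_1,z_1,c_2,z_2,\dots$ in which, given everything before it, each context $c_j$
has a law that does not depend on $\theta$, and each observation $z_j$ has a
regular law, always with the same $K$.
\end{definition}

For a stream of length $n$, let $S_n$ and $I_n$ be the sums of the conditional
scores and informations at $\theta$. Let $L_n$ be the likelihood ratio of
$\theta+h$ to $\theta$.

\begin{lemma}\label{lem:reg}
The following hold under the parameter $\theta$.

(a) For a regular family, $\E\sigma=0$, $\|J_\theta\|\le C$ and
$\|J_{\theta+h}-J_\theta\|\le C|h|$. Moreover,
$q_{\theta+h}/q_\theta=1+h^\top\sigma+r$ with $\E r=0$ and $\E r^2\le C|h|^4$.

(b) If $\kappa=n|h|^2\le1$, then $\|L_n-1\|_2\le C\sqrt\kappa$ and
$\|L_n-1-h^\top S_n\|_2\le C\kappa$.

(c) If $h=a/\sqrt n$ with $a$ fixed, then $\|h^\top S_n\|_2\le C|a|$ and
$\log L_n=h^\top S_n-\frac12h^\top I_nh+o_P(1)$.
\end{lemma}

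\begin{proof}
(a) Taylor's formula and Minkowski's inequality give $\|r\|_2\le C|h|^2$. Since
$h^\top\E\sigma+\E r=0$ for every admissible $h$, both means vanish. By
H\"older's inequality, $\nabla q\nabla q^\top/q$ and its $\theta$-derivative have
$L^1$ norms at most $C$. This gives the bounds on $J$.

(b) Each factor of $L_n$ has conditional mean one and conditional second moment
at most $1+C|h|^2$. Hence $\E(L_j-1)^2\le C\kappa$ for $j\le n$. In the identity
\[
L_n-1-h^\top S_n=\sum_{j\le n}\big[(L_{j-1}-1)h^\top\sigma_j+L_{j-1}r_j\big],
\]
the terms are orthogonal, and each has second moment at most $C\kappa|h|^2$.

(c) Orthogonality gives the first bound. Put $\xi_j=h^\top\sigma_j+r_j$. Both
$\sum\E r_j^2$ and $\sum\E(h^\top\sigma_j)^4$ are $O(1/n)$. Therefore
$\max_j|\xi_j|$, $\sum\xi_j-h^\top S_n$ and $\sum\xi_j^2-h^\top I_nh$ all tend to
zero in probability. Now expand $\log(1+\xi_j)$ to second order.
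\end{proof}

\begin{lemma}[Chain rule]\label{lem:chain}
Let $P,Q$ be laws of an infinite sequence with the same initial law. Let $O_k$
be an event determined before step $k$, on which the two kernels for step $k$
satisfy $H^2\le\beta_k\le2$. Then
\[
TV(P,Q)\le P\Big(\bigcup_k O_k^c\Big)+2\Big(\sum_k\beta_k\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $Q'$ use the kernel of $Q$ on $O_k$ and that of $P$ otherwise. Integrating
one step at a time shows that the Hellinger affinity of $P$ and $Q'$ is at least
$\prod(1-\beta_k/2)$ on every finite horizon. Thus
$TV(P,Q')\le(\sum\beta_k)^{1/2}$. The laws $Q$ and $Q'$ agree on $\bigcap O_k$,
so $TV(Q,Q')\le Q'(\bigcup O_k^c)\le P(\bigcup O_k^c)+TV(P,Q')$.
\end{proof}

\section{Modeling Attacks with an Uncertain Camera Model}\label{sec:model}

\subsection{Plant and Perception Model}

We consider
\begin{equation}\label{eq:plant}
x_{t+1}=f(x_t)+Bu_t+w_t,\qquad z_t\sim p_\theta(\cdot\mid x_t),\qquad t\ge1,
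\end{equation}
with iid disturbances $w_t$. The \emph{packet} $z_t$ contains the frame and any
physical sensor readings. Given $x_t$ and $\theta$, it is independent of the
past. The parameter $\theta$ describes, for instance, the texture of a landmark
or the weights of a generative network. It is drawn once, uniformly from
$\Theta$. The dynamics and the laws of $x_1$ and $w_t$ do not depend on it.

\begin{assumption}\label{as:cam}
The families $p_\theta(\cdot\mid x)$ are regular, with $K$ independent of $x$.
The dominating measure may depend on $x$. We denote their information by
$J_\theta(x)$.
\end{assumption}

This holds for frames $G_\theta(x_t,\nu_t)+n_t$, where $n_t$ is standard Gaussian
pixel noise, $\nu_t$ is an iid nuisance variable with a known law, and the first
two $\theta$-derivatives of $G$ are bounded. For fixed $\nu_t$ the required bounds
are Gaussian moments, and conditional Jensen preserves them when $\nu_t$ is
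averaged out. Unlike in \cite{kpp}, the frames are noisy.

\subsection{Control Unit}

\subsubsection{Controller}
The controller receives packets $z_t^c$, which equal $z_t$ when there is no
attack. It chooses $u_t$ by any causal, possibly randomized, rule that does not
depend on $\theta$. End-to-end and modular controllers are both included. Its
data are $Y=(z_t^c,u_t)_{t\ge1}$.

\begin{assumption}\label{as:nom}
Without attack, the conditional law of $z_t$ given the controller's past data is
regular, with $K$ independent of $t$ and of those data. The time average of its
information converges almost surely to a matrix $J_0(\theta)$.
\end{assumption}

Suppose that the packet reveals the state, as an injective noiseless map $G$
does, and that time averages in the attack-free loop converge to averages under
a law $\mu_\theta$. The conditional information is then
$\E[J_\theta(x_t)\mid\text{past}]$. By the martingale law of large numbers,
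Assumption~\ref{as:nom} follows from Assumption~\ref{as:cam}, with
\begin{equation}\label{eq:J0}
J_0(\theta)=\int J_\theta(x)\,\mu_\theta(dx).
\end{equation}
When the state is hidden, Assumption~\ref{as:nom} is an additional regularity
condition on the filter.

The next assumption is used only to construct attacks.

\begin{assumption}\label{as:est}
There are $\Theta$-valued estimators $\hat\theta_t$, computed from
$z^c_1,u_1,\dots,z^c_t$, such that without attack
$t^{1-a}|\hat\theta_t-\theta|^2\to0$ almost surely for every $a>0$.
\end{assumption}

\begin{lemma}\label{lem:est}
Under Assumption~\ref{as:nom}, Assumption~\ref{as:est} holds if
$J_0(\theta)\succeq cI\succ0$ on $\Theta$ and the radius of $\Theta$ is at most a
constant $r_0(c,K,d)>0$.
\end{lemma}

\begin{proof}
Let $\vartheta_i$ be the estimate at time $n=2^i$, and let
$h_i=\theta-\vartheta_i$. Let $S$ and $W$ be the score and information at
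$\vartheta_i$, summed over the next $n$ steps. Define $\vartheta_{i+1}$ as the
projection of $\vartheta_i+W^{-1}S$ onto $\Theta$, keeping $\vartheta_i$ if $W$ is
singular. For small $r_0$, eventually $W\succeq cnI/2$. By
Lemma~\ref{lem:reg}(a) and Cauchy--Schwarz, $S=Wh_i+O(n|h_i|^2)+N_i$, where $N_i$
is a martingale sum with $\E_\theta|N_i|^2\le Cn$. Borel--Cantelli gives
$|N_i|\le i\sqrt n$ eventually. For small $r_0$ it follows that
$|h_{i+1}|\le|h_i|/4+(2/c)\,i2^{-i/2}$ eventually. Hence $|h_i|=O(i2^{-i/2})$.
\end{proof}

\subsubsection{Anomaly Detector}
An AD is any test based on $\theta$ and a finite segment of $Y$. Thus, as in
\cite{kpp}, it may be tailored to the true system. Let $\bP$ and $\bQ$ be the
joint laws of all variables, including $\theta$, without and with attack. Their
conditional laws given $\theta$ are $P_\theta$ and $Q_\theta$.

\subsection{Attack Modeling}

An \emph{uninformed attack} chooses $z_t^c$ by any causal randomized rule from
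the true states, the true packets and the past inputs. It knows the whole model
except the value of $\theta$. Its \emph{information supply} is
\[
\Lambda_t=\sum_{j\le t}J_\theta(x_j).
\]

\begin{definition}
An attack is \emph{$\epsilon$-stealthy} if the laws of $(\theta,Y)$ under $\bP$
and $\bQ$ are within $\epsilon$ in total variation.
\end{definition}

Equivalently, no AD at any time has a detection probability that exceeds its
false alarm probability by more than $\epsilon$. This is the notion of
\cite{kpp}, averaged over $\theta$.

We compare uninformed attacks with attacks designed for a known $\theta$. An
\emph{informed attack launched at $T$} forwards the true packets up to time $T$
and ignores them afterwards. At each $t>T$ it picks an auxiliary variable $e_t$,
such as a fake state, by a causal rule that does not depend on $\theta$. It then
draws $z_t^c$ from a regular family $q_{\theta,t}$, with information
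$\tilde J_{\theta,t}$. Both steps depend on the past only through the
\emph{record} $(u_{t-1},x_t,e_t,z_t^c)_t$, and $K$ is fixed.

\begin{definition}\label{def:plan}
A \emph{stealthy plan with supply rate $J_1(\theta)$} is a family of informed
attacks $\A_T$, launched at $T$, with the following properties.

(i) $\A_T$ is $\epsilon_T$-stealthy, and $\epsilon_T\to0$.

(ii) For some $b\in(0,1)$, with probability tending to one as $T\to\infty$, we
have for all $t>T$
\begin{equation}\label{eq:rates}
\Big\|\sum_{T<j\le t}\big(J_\theta(x_j)-J_1(\theta)\big)\Big\|\le t^{1-b},
\qquad
\Big\|\sum_{T<j\le t}\big(\tilde J_{\theta,j}-J_0(\theta)\big)\Big\|\le t^{1-b}.
\end{equation}
\end{definition}

The basic example is the \emph{shift plan}. Draw a fresh disturbance $w'$ and set
\begin{equation}\label{eq:shift}
e_{T+1}=f(x_T)+Bu_T+w',\qquad e_{t+1}=f(e_t)+x_{t+1}-f(x_t),\qquad
z^c_t\sim p_\theta(\cdot\mid e_t).
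\end{equation}
This is Attack Strategy~I of \cite{kpp} with exact state knowledge and a random
initial offset. The fake state follows the attack-free dynamics, so
$\epsilon_T=0$. When packets reveal the state, the second bound in
\eqref{eq:rates} only asks for a polynomial rate in the ergodic average
\eqref{eq:J0}. When the state is hidden, one can instead draw $z_t^c$ from the
attack-free predictive law. Again $\epsilon_T=0$, and the second bound asks for a
polynomial rate in Assumption~\ref{as:nom}.

\section{Conditions for Permanent Stealthy Attacks}\label{sec:main}

\subsection{A Necessary Condition for All Attacks}

\begin{theorem}\label{thm:nec}
Under Assumptions~\ref{as:cam} and~\ref{as:nom}, every $\epsilon$-stealthy
uninformed attack satisfies, for every $\delta>0$,
\[
\limsup_{t\to\infty}\;
\bQ\Big(\lambda_{\min}\big(\Lambda_t/t-J_0(\theta)\big)<-\delta\Big)\le\epsilon .
\]
\end{theorem}

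The proof is in Appendix~\ref{app:nec}. It assumes no stationarity of the
attacked system, and the bound does not depend on the radius of $\Theta$. Since
$\Lambda_t$ is a sum along the true trajectory, the theorem restricts where the
plant can be.

\begin{corollary}\label{cor:sec}
In the setting of Theorem~\ref{thm:nec}, the following hold.

(a) Suppose that for some unit vector $v$ and almost every $\theta$, we have
$v^\top J_0(\theta)v>0$ and $v^\top J_\theta(x)v\to0$ as $|x|\to\infty$. Then
$\bQ(|x_t|\to\infty)\le\epsilon$.

(b) For a bounded cost $\ell$ and a matrix $W\succeq0$, put
$\ell^*(\theta)=\sup_x\{\ell(x)+\tr[W(J_\theta(x)-J_0(\theta))]\}$. Then for every
$\delta>0$,
\[
\limsup_{t\to\infty}\;
\bQ\Big(\frac1t\sum_{j\le t}\ell(x_j)>\ell^*(\theta)+\delta\Big)\le\epsilon .
\]
\end{corollary}

\begin{proof}
(a) If $|x_t|\to\infty$ and $v^\top J_0v>2\delta$, the event in
Theorem~\ref{thm:nec} occurs for all large $t$. Apply Fatou's lemma and let
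$\delta\to0$. (b) The average cost is at most
$\ell^*-\tr[W(\Lambda_t/t-J_0)]$. Apply the theorem with $\delta/(1+\tr W)$.
\end{proof}

\begin{remark}
One uncertain number can protect any bounded cost. Suppose that packets reveal
the state, that the attack-free loop is ergodic with law $\mu$, and that
$0\le\ell\le1$. Add a channel $\theta\sqrt{1-\ell(x_t)}+n_t$, with
$n_t\sim\N(0,1)$, which the controller ignores. Let this scalar $\theta$ be the
only unknown. Then $J_\theta=1-\ell$, and $W=1$ gives $\ell^*=\int\ell\,d\mu$, the
attack-free cost. This holds although the attacker reads the channel and may
learn $\theta$ to any precision.
\end{remark}

\subsection{Attack Strategy: Transferring the Score}

We say that an uninformed attack \emph{reproduces} $\A_T$ within $\epsilon$ if the
two joint laws of $\theta$ and the entire infinite record are within $\epsilon$ in
total variation. Such an attack is $(\epsilon+\epsilon_T)$-stealthy. The record
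includes the true state, so every effect on the plant is reproduced as well.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:cam}--\ref{as:est} hold, and let $(\A_T)$ be a stealthy
plan with supply rate $J_1$. The following are equivalent.

(a) $J_1(\theta)\succeq J_0(\theta)$ for almost every $\theta$.

(b) For every $\epsilon>0$, there are arbitrarily large $T$ for which an
uninformed attack reproduces $\A_T$ within $\epsilon$.

Moreover, if the inequality in (a) fails on a set of parameters of probability
$p$, then no uninformed attack with $\Lambda_t/t\to J_1(\theta)$ in probability is
$\epsilon$-stealthy for any $\epsilon<p$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. To see the idea, let $\hat\theta$ be the
attacker's estimate. To first order, the law of a block of $n$ frames under
$\theta$ differs from its law under $\hat\theta$ by the factor
$1+(\theta-\hat\theta)^\top S$, where $S$ is the score of the block. The attacker
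cannot compute this factor, but the real frames already carry it. The attacker
therefore couples each forged block to the preceding real block so that, given
the forged block, the expected real score is close to the forged score.
Inequality \eqref{eq:crit} makes this coupling possible. The first-order error
then nearly cancels, and the remaining errors are summable.

\subsection{The Cost of an Information Deficit}

Let $KL_t$ be the divergence of $\bQ$ from $\bP$ on $\theta$ and the first $t$
steps of $Y$. The next result treats a landmark that stays in full view when
there is no attack.

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{as:cam} hold. Suppose that a fixed function $\xi_t\in\R^d$ of
the delivered packet is iid $\N(\theta,I)$ without attack. If an uninformed attack
satisfies $\limsup_t\E[\Lambda_t]_{ii}/t\le\lambda_i$, with $\lambda_i>0$ for each
$i$, then
\begin{equation}\label{eq:log}
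\liminf_{t\to\infty}\frac{KL_t}{\log t}\ \ge\
\frac12\sum_{i=1}^d\big(\lambda_i^{-1/2}-1\big)_+^2 .
\end{equation}
If each real frame yields a fresh sample of
$\N\big((\sqrt{\lambda_i}\,\theta_i)_i,I\big)$, the stream $(\xi_t)$ can be forged
causally with a divergence that attains this constant.
\end{theorem}

The proof is in Appendix~\ref{app:rate}.

\begin{remark}
These results do not guarantee an alarm before damage occurs. By
Lemma~\ref{lem:reg}(b), rendering $D$ frames from an estimate costs at most
$CD|\hat\theta-\theta|^2$ in squared Hellinger distance. A patient attacker can
thus stay hidden for any fixed number of steps. Theorem~\ref{thm:rate} shows that
evidence of a partial deficit may grow only logarithmically, with one
contribution from each deficient direction. The security guarantees also use the
AD's exact knowledge of $\theta$.
\end{remark}

\section{Case Studies}\label{sec:cases}

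In these analytical examples, the camera satisfies Assumption~\ref{as:cam},
packets reveal the state, and the conditions of Lemma~\ref{lem:est} hold.

\subsection{Unstable Linear Plant}

Let $f(x)=Ax$, where $A$ has an eigenvalue outside the unit circle, as for the
linearized inverted pendulum. Let $w_t$ be nondegenerate Gaussian, and apply a
stabilizing linear gain to the reported state. Under the shift plan
\eqref{eq:shift},
\[
x_t-e_t=A^{t-T-1}(w_T-w').
\]
This offset grows exponentially almost surely, while $e_t$ grows
subexponentially. Hence an informed attacker makes the plant diverge with perfect
stealth.

For an uninformed attacker, the outcome depends on the camera. If $J_\theta(x)$
does not depend on $x$, as for a landmark that is always in full view, then
\eqref{eq:rates} holds with $J_1=J_0$. By Theorem~\ref{thm:main}, the divergent
attack can be reproduced. If the landmark fades or leaves the field of view as
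$|x|\to\infty$, Corollary~\ref{cor:sec}(a) shows that every $\epsilon$-stealthy
attack causes divergence with probability at most $\epsilon$.

\subsection{Autonomous Vehicle}

Let $x_{t+1}=x_t+u_t+w_t$ be a scalar position error, with $w_t\sim\N(0,1)$, and
let $u_t$ be minus the reported position. Consider the plan $e_t=x_t-s_t$, where
$s_t$ moves linearly from $0$ to $s$ in $\lceil\sqrt T\rceil$ steps after time $T$
and then stays at $s$. Here
\[
x_{t+1}=s_t+w_t,\qquad e_{t+1}=w_t-(s_{t+1}-s_t).
\]
The divergence of this plan is $s^2/(2\lceil\sqrt T\rceil)$, so $\epsilon_T\to0$ by
Pinsker's inequality. Hoeffding's inequality gives \eqref{eq:rates} with $b=1/4$.
The permanent offset $s$ can therefore be reproduced exactly when
\[
\E J_\theta(w_1+s)\succeq\E J_\theta(w_1)\quad\text{for almost every }\theta .
\]

\emph{Car following.} Let $x$ be the gap error and let the scalar $\theta$
describe the appearance of the leading car, with $J_\theta$ strictly decreasing in
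$x$. The criterion becomes $s\le0$. The attacker can shorten the gap permanently,
but cannot hold a positive offset.

\emph{Lane keeping.} Let $x$ be the lateral error and let $\theta\in\R^2$ describe
the two lane markings. Suppose that
$J_\theta(x)=\operatorname{diag}(j(x),j(-x))$, with $j$ positive and strictly
monotone. Every $s\ne0$ loses information about one marking, so no permanent
offset is stealthy. The two examples have the same dynamics and controller and
differ only in what the camera sees.

\section{Conclusion}

For smooth noisy cameras with a parameter known only to the detector, a stealthy
attack must keep the real frames as informative as attack-free data. Under
identifiability and the rate conditions of Definition~\ref{def:plan}, this is the
only obstacle to reproducing an informed attack forever. The placement of
uncertain landmarks is thus a design variable for long-run security. Detectors
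with only finitely many calibration frames, and attackers who cannot observe the
true state, remain to be characterized.

\appendices

\section{Proof of Theorem~\ref{thm:nec}}\label{app:nec}

Let $\mathcal F_t$ be generated by all variables up to time $t$ other than
$\theta$, including the attacker's randomness. Only the true packets have kernels
that depend on $\theta$. These variables therefore form a regular stream with
information $\Lambda_t$.

On $\sigma(\theta,Y)$, the part of $\bQ$ that is singular to $\bP$ has mass at
most $\epsilon$. Remove a $\bP$-null set that carries this part, and let $U$ be
the set on which the density of the remaining part is at most $M$. Then
$\lim_{M\to\infty}\bQ(U)\ge1-\epsilon$. For almost every $\theta$, the section
$U_\theta$ satisfies
\begin{equation}\label{eq:dom}
Q_\theta(U_\theta\cap A)\le M P_\theta(A)\quad\text{for all }A\in\sigma(Y).
\end{equation}
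Fix $M$, a unit vector $v$ and $\delta>0$. Put
\[
j(\theta)=v^\top J_0(\theta)v,\qquad
E_t=\{v^\top\Lambda_tv/t\le j(\theta)-\delta\}.
\]
We show that $\bQ(U\cap E_t)\to0$. Since the matrices involved are uniformly
bounded, the theorem then follows by taking a finite net of vectors $v$, with
$\delta/2$ in place of $\delta$, and letting $M\to\infty$.

Fix $\eta>0$. For $r\ge1$ let $\theta'=\theta+rv/\sqrt t$, and define
\begin{align*}
A_t&=\{\log(dP_{\theta'}/dP_\theta)\le-\tfrac12r^2j(\theta)+Dr\},\\
B_t&=\{\log(dQ_{\theta'}/dQ_\theta)\ge-\tfrac12r^2(j(\theta)-\delta)-Dr\}.
\end{align*}
The first ratio is taken on the first $t$ steps of $Y$, and the second on
$\mathcal F_t$. Both sets are taken to be empty if $\theta'\notin\Theta$. By
Lemma~\ref{lem:reg}(c), Chebyshev's inequality and bounded convergence in
$\theta$, we can choose $D$, independently of $r$, such that
\begin{equation}\label{eq:typ}
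\limsup_t\bP(A_t^c)\le\eta/M,\qquad
\limsup_t\bQ(E_t\setminus B_t)\le\eta .
\end{equation}
In particular, $\limsup_t\bQ(U\setminus A_t)\le\eta$.

Choose $r$ so large that $Me^{-r^2\delta/2+2Dr}\le\eta$, and put
$R=\exp(\frac12r^2\sup j+Dr)$. Then choose a set $U'$ with
$\bQ(U\triangle U')\le\eta/R$ that is a finite union of products of a box in
$\theta$ and an event in some $\mathcal F_{t_0}$. This is possible because such
sets form a generating algebra.

Let $t\ge t_0$, and take the sections of $A_t$ and $B_t$ at $\theta$. The
definition of $A_t$ gives $P_{\theta'}(A_t)\le e^{-r^2j(\theta)/2+Dr}$. Changing
measure on $B_t$ and applying \eqref{eq:dom} at $\theta'$, we obtain for almost
every $\theta$ with $\theta'\in\Theta$
\begin{align*}
Q_\theta(U'_\theta\cap A_t\cap B_t)
&\le e^{r^2(j(\theta)-\delta)/2+Dr}\,Q_{\theta'}(U'_\theta\cap A_t)\\
&\le Me^{-r^2\delta/2+2Dr}+R\,Q_{\theta'}(U'_\theta\setminus U_{\theta'}).
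\end{align*}
We have $U'_\theta=U'_{\theta'}$ outside a set of $\theta$ whose measure tends to
zero. By translation invariance of Lebesgue measure, the last term therefore
averages to at most $R\,\bQ(U'\setminus U)+o(1)$. Thus
$\limsup_t\bQ(U'\cap A_t\cap B_t)\le2\eta$. With \eqref{eq:typ}, this gives
$\limsup_t\bQ(U\cap E_t)\le5\eta$. Since $\eta$ was arbitrary, the proof is
complete. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Necessity}

The last assertion follows from Theorem~\ref{thm:nec} by letting $\delta\to0$. An
attack as in (b) is $(\epsilon+\epsilon_T)$-stealthy. It also has
$\Lambda_t/t\to J_1$ with probability at least $1-\epsilon-o(1)$ as $T\to\infty$.
Theorem~\ref{thm:nec} and Fatou's lemma bound the probability of
$J_1\not\succeq J_0$ by $2\epsilon+o(1)$. Hence (b) implies (a).

\subsection{A Causal Gaussian Coupling}

\begin{lemma}\label{lem:embed}
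Fix the parameter, and consider a regular stream of length at most $n$, with
total score $S$. Let $\Gamma$ be a deterministic matrix and $\delta>0$. Suppose
that the total information is almost surely $\preceq\Gamma-\delta nI$. Then the
stream can be coupled with $\gamma\sim\N(0,\Gamma)$ so that
\begin{align}
\E\big|\E[\gamma\mid\text{stream}]-S\big|^2&\le C\sqrt n/\delta,\label{eq:e1}\\
\E|\gamma-S|^2&\le\tr\Gamma-\E|S|^2+C\sqrt n/\delta.\label{eq:e2}
\end{align}
The coupling can be generated causally: $\gamma$ is drawn first, each context
follows its original kernel, and each observation is generated from $\gamma$, the
past, the current context and private randomness.
\end{lemma}

\begin{proof}
Pad the stream to length $n$ with trivial observations. Realize $c_j$ as a
function of the past and of an independent seed $\zeta_j$. Realize $z_j$ as a
function of the past, of $c_j$, and of the increment $W_j-W_{j-1}$ of an
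independent scalar Brownian motion. Let $\mathcal H_r$ be generated by \emph{all}
the seeds and by $W$ up to time $r$.

By the martingale representation theorem~\cite{ry},
$M_r=\E[S\mid\mathcal H_r]$ is a continuous martingale. It satisfies $M_0=0$ and
$M_j-M_{j-1}=\sigma_j$. On $[j-1,j]$ it is obtained by averaging $\sigma_j$ over
the remaining Brownian increment. Hence $M$ and its matrix quadratic variation
$\langle M\rangle$, up to time $j$, are functions of
\[
X_j=(c_1,\dots,c_j,\;W|_{[0,j]}).
\]
Let $\tau$ be the first time that $\Gamma-\langle M\rangle$ becomes singular, or
$n$ if it never does. With an independent standard Gaussian vector $g$, set
\[
\gamma=M_\tau+(\Gamma-\langle M\rangle_\tau)^{1/2}g .
\]
For each $a\in\R^d$, It\^o's formula shows that
$\exp\big(ia^\top M_{r\wedge\tau}
-\frac12a^\top(\Gamma-\langle M\rangle_{r\wedge\tau})a\big)$
is a bounded martingale. Its terminal value is
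$\E[e^{ia^\top\gamma}\mid\mathcal H_n]$. Consequently,
\begin{equation}\label{eq:cond}
\text{given }\mathcal H_j,\qquad
\gamma\sim\N\big(M_{j\wedge\tau},\,\Gamma-\langle M\rangle_{j\wedge\tau}\big).
\end{equation}
Taking $j=0$ gives $\gamma\sim\N(0,\Gamma)$.

The law in \eqref{eq:cond} depends only on $X_j$, while $c_{j+1}$ is
$\mathcal H_j$-measurable. Thus $\gamma$ and $c_{j+1}$ are conditionally
independent given $X_j$, and the law of $c_{j+1}$ given $(\gamma,X_j)$ is its
original kernel. We may therefore draw $\gamma$ first and then repeat two steps:
receive $c_{j+1}$, and draw the next piece of $W$ from its conditional law given
$(\gamma,X_j,c_{j+1})$. This reproduces the joint law causally.

It remains to prove the estimates. Each increment
$\langle M\rangle_j-\langle M\rangle_{j-1}$ has the $j$th conditional information
as its conditional mean. By the Burkholder--Davis--Gundy and Doob
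inequalities~\cite{ry}, its second moment is at most $C\E|\sigma_j|^4\le C$. Hence
$\E\|\langle M\rangle_n-I_n\|^2\le Cn$. On $\{\tau<n\}$ we have
$\|\langle M\rangle_n-I_n\|\ge\delta n$, so $\Pr(\tau<n)\le C/(\delta^2n)$.
Therefore
\[
\E|S-M_\tau|^2=\E\tr(\langle M\rangle_n-\langle M\rangle_\tau)
\le\|\tr\langle M\rangle_n\|_2\Pr(\tau<n)^{1/2}\le C\sqrt n/\delta .
\]
Since $\E[\gamma\mid\mathcal H_n]=M_\tau$, this proves \eqref{eq:e1}.
Orthogonality gives $\E|\gamma-S|^2=\tr\Gamma-\E|S|^2+2\E|S-M_\tau|^2$, which
proves \eqref{eq:e2}.
\end{proof}

\subsection{Forging One Block}

\begin{lemma}\label{lem:block}
Fix $\hat\theta\in\Theta$ and $n^{-1/4}\le\delta\le1$. Suppose that we hold at most
$n$ independent observations with regular laws and with total information
$\Sigma$ at $\hat\theta$. Let a target regular stream of length $n$ have total
information at $\hat\theta$ almost surely $\preceq\Sigma+\delta nI$. Then there is
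a causal procedure, not depending on $\theta$, that generates the target's
observations from the held ones, such that the generated and target streams
satisfy
\[
H^2\le C\kappa(\sqrt\delta+\sqrt\kappa)\qquad
\text{whenever }\kappa=n|\theta-\hat\theta|^2\le1 .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:embed} at $\hat\theta$, with $\Gamma=\Sigma+2\delta nI$, both
to the held observations and to the target. Draw $\gamma$ from its conditional law
given the held observations in the first coupling. Feed it to the causal
generator of the second coupling.

All expectations below are under $\hat\theta$. Under this parameter,
$\gamma\sim\N(0,\Gamma)$, so the generated stream $Z$ has exactly the target law.
Let $S'$ be the score of the held observations and $S$ the target score of $Z$.
We have $\E|S'|^2=\tr\Sigma$ and $\sqrt n/\delta\le\delta n$. Thus \eqref{eq:e2} and
\eqref{eq:e1} give
\[
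\|\E[S'\mid Z]-S\|_2\le\|S'-\gamma\|_2+\|\E[\gamma\mid Z]-S\|_2
\le C\sqrt{\delta n}.
\]
Let $L'$ and $L$ be the likelihood ratios of $\theta$ to $\hat\theta$ for the held
observations and for the target. In our procedure, only the law of the held
observations depends on $\theta$. Under $\theta$, the generated stream therefore
has density $\bar L=\E[L'\mid Z]$ relative to the target law at $\hat\theta$.
Lemma~\ref{lem:reg}(b), applied to $L'$ and to $L$, gives
\[
\Delta:=\|\bar L-L\|_2\le C(\sqrt{\kappa\delta}+\kappa).
\]
We have $(\sqrt{\bar L}-\sqrt L)^2\le2(\bar L-L)^2$ on $\{L\ge1/2\}$, and
$(\sqrt{\bar L}-\sqrt L)^2\le|\bar L-L|$ everywhere. Since
$\Pr(L<1/2)\le C\kappa$, we get $H^2\le2\Delta^2+C\Delta\sqrt\kappa$, which proves
the claim.
\end{proof}

\subsection{Sufficiency}

Assume (a). Fix an integer $m\ge\max\{3,2/b\}$; constants may now depend on $m$.
Let $t_k=k^m$. Block $k$ consists of the times in $(t_k,t_{k+1}]$ and has length
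$n_k\asymp k^{m-1}$. Launch at $T=t_{k_0}$, with $k_0$ large, and put
\[
\vartheta_k=\hat\theta_{t_k},\qquad\delta_k=k^{-1/2},\qquad
\Sigma_k=\sum_{t\in\text{block }k-1}J_{\vartheta_k}(x_t),\qquad
O_k=\{|\vartheta_k-\theta|^2\le k^{1/8}/t_k\}.
\]
The estimate $\vartheta_k$ is computed from the delivered data. Note that
$\delta_k\ge n_k^{-1/4}$.

\emph{Step 1: truncating the plan.}
Define $\A'_T$ to be $\A_T$ with one change. In each block $k>k_0$, it monitors the
running sum of $\tilde J_{\vartheta_k,t}$ over the block. If the current term would
make this sum violate
\begin{equation}\label{eq:budget}
\sum_t\tilde J_{\vartheta_k,t}\preceq\Sigma_k+\delta_kn_kI,
\end{equation}
it uses $q_{\vartheta_k,t}$ instead of $q_{\theta,t}$ for this step and the rest of
the block. The current term is known before the packet is drawn, and the
substituted kernels have zero information. Each block of $\A'_T$ is thus a
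regular stream whose total information at $\vartheta_k$ always satisfies the bound
in \eqref{eq:budget}.

Let $\mathcal G$ be the event that \eqref{eq:rates} holds and that $O_k$ holds for
all $k\ge k_0$. By Definition~\ref{def:plan} and Assumption~\ref{as:est} with
$a=1/(8m)$, its probability under $\A_T$ tends to one. On $\mathcal G$, each of the
quantities
\[
t_{k+1}^{1-b},\qquad n_k-n_{k-1},\qquad n_k|\vartheta_k-\theta|
\]
is $O(n_k/k)$. By Lemma~\ref{lem:reg}(a) and (a), on $\mathcal G$ we have
\[
\sum_{t\in\text{block }k}\tilde J_{\vartheta_k,t}
\preceq n_kJ_0(\theta)+\frac{Cn_k}{k}I
\preceq n_kJ_1(\theta)+\frac{Cn_k}{k}I
\preceq\Sigma_k+\frac{C'n_k}{k}I .
\]
For large $k_0$, no truncation occurs on $\mathcal G$. Hence the laws of $\theta$ and
the record under $\A_T$ and $\A'_T$ are within $o(1)$ in total variation.

\emph{Step 2: the uninformed attack.}
Forward the true packets up to time $T$. Afterwards, choose $e_t$ by the rule of
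the plan. In block $k_0$, draw packets from $q_{\vartheta_{k_0},t}$. In each later
block $k$, use the procedure of Lemma~\ref{lem:block} with fresh randomness and
$\hat\theta=\vartheta_k$. The held observations are the true packets of block
$k-1$, and the target is block $k$ of $\A'_T$, with contexts $(u_{t-1},x_t,e_t)$.
The constructions above are measurable in the past record, and none uses $\theta$.

\emph{Step 3: summing the errors.}
For $k>k_0$, the true packets of block $k-1$ have not influenced the record up to
time $t_k$. Given $\theta$ and that record, they are therefore independent, with
laws $p_\theta(\cdot\mid x_t)$. Lemma~\ref{lem:block} thus compares the conditional
laws of block $k$ under our attack and under $\A'_T$.

On $O_k$ we have $\kappa\le Ck^{-7/8}$, so
\[
H^2\le Ck^{-7/8}\big(k^{-1/4}+k^{-7/16}\big)\le Ck^{-9/8}.
\]
For block $k_0$, Lemma~\ref{lem:reg}(b) gives $H^2\le Ck_0^{-7/8}$ on $O_{k_0}$. These
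bounds sum to $O(k_0^{-1/8})$. By Lemma~\ref{lem:chain} and Step~1, our attack
reproduces $\A_T$ within $o(1)+O(k_0^{-1/16})$ as $k_0\to\infty$. This proves (b).
\qed

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\emph{Lower bound.}
We may assume that every $KL_t$ is finite, so that $\xi_t\in L^2$. Replace the
uniform prior by a smooth density $\pi$ that vanishes on the boundary, has finite
Fisher information, and is at most $1+\eta$ times the uniform density. This
increases $KL_t$ and $\E\Lambda_t$ by at most the factor $1+\eta$. It suffices to
prove the bound under $\pi$ and then let $\eta\to0$.

Fix a coordinate $i$, and write $\lambda=(1+\eta)\lambda_i$. Let $S_t$ be the $i$th
coordinate of $\nabla\log\pi$ plus the total score of the first $t$ true packets.
Put
\[
\mathcal K_t=\sigma(\theta,\xi_1,\dots,\xi_t),\qquad
\Psi_t=\E[S_t\mid\mathcal K_t],\qquad
F_t=\E\Psi_t^2,\qquad \phi_t=F_t-F_{t-1}.
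\]
By causality, $\Psi_t$ is a martingale. Also, $F_t\le\E S_t^2\le(\lambda+o(1))t$.
Define
\[
m_t=\big\|\E[\xi_{t,i}-\theta_i\mid\mathcal K_{t-1}]\big\|_2,\qquad
V_t=\E\operatorname{Var}(\xi_{t,i}\mid\mathcal K_{t-1}).
\]
The chain rule for divergence, the Gaussian maximum entropy bound and Jensen's
inequality show that $2KL_N$ is at least the sum over coordinates of
\begin{equation}\label{eq:klsum}
\sum_{t\le N}\big(m_t^2+V_t-1-\log V_t\big).
\end{equation}
All terms are nonnegative, so we need only treat $\lambda<1$.

The variable $S_t$ is the $\theta_i$-derivative of the joint log-density of
$\theta$ and all variables up to time $t$. The attack rule does not depend on
$\theta$, so integration by parts gives $\E[(\xi_{t,i}-\theta_i)S_t]=1$. Replace
$S_t$ by $\Psi_{t-1}+(\Psi_t-\Psi_{t-1})$ and apply Cauchy--Schwarz to obtain
\[
1\le m_t\sqrt{F_{t-1}}+\sqrt{V_t\phi_t}.
\]
Let $\beta=(1-\sqrt\lambda)/\lambda$ and $g=\beta/t$. Then
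\[
m_t^2\ge2gm_t\sqrt{F_{t-1}}-g^2F_{t-1}
\ge g\big(2-\sqrt\lambda\,V_t-\phi_t/\sqrt\lambda\big)-g^2F_{t-1}.
\]
For $c<1$ and $V>0$ we have $V-1-\log V-cV\ge\log(1-c)$. Taking $c=g\sqrt\lambda$,
we find that for large $t$ the summand in \eqref{eq:klsum} is at least
\[
\frac{\beta(2-\sqrt\lambda)}{t}-\frac{\beta\phi_t}{\sqrt\lambda\,t}
-\frac{\beta^2F_{t-1}}{t^2}-O(t^{-2}).
\]
Both $\sum_{t\le N}F_{t-1}/t^2$ and, by summation by parts, $\sum_{t\le N}\phi_t/t$
are at most $(\lambda+o(1))\log N$. Hence \eqref{eq:klsum} is at least
\[
\big(2\beta(1-\sqrt\lambda)-\beta^2\lambda-o(1)\big)\log N
=\big((\lambda^{-1/2}-1)^2-o(1)\big)\log N .
\]
Summing over coordinates proves \eqref{eq:log}.

\emph{Attainment.}
Treat the coordinates separately. Write $\lambda=\lambda_i$, and let
$X_t\sim\N(\sqrt\lambda\,\theta_i,1)$ be the real samples. If $\lambda\ge1$, output
$X_t/\sqrt\lambda$ plus independent $\N(0,1-1/\lambda)$ noise. This has exactly the
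attack-free law. If $\lambda<1$, output $X_t+(1-\sqrt\lambda)\bar\theta_{t-1}$, where
$\bar\theta_{t-1}$ is the mean of the earlier values $X_j/\sqrt\lambda$ and
$\bar\theta_0=0$. For $t\ge2$, step $t$ contributes the divergence
\[
\tfrac12(1-\sqrt\lambda)^2\,\E(\bar\theta_{t-1}-\theta_i)^2
=\frac{(\lambda^{-1/2}-1)^2}{2(t-1)} .
\]
The first step contributes a constant. Summing gives the constant in
\eqref{eq:log}. \qed

\end{document}
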